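\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb{R}}
\def\cF{\mathcal{F}}
\newcommand{\EXP}[1]{\mathsf{E}\!\left[#1\right]}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Convergence Proof for the Popov Mirror-Prox Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chakraborty and Nedi\'c showed that the stochastic Popov mirror-prox method, run with parameter-free step sizes, attains an $O(1/\sqrt T)$ expected dual gap for monotone variational inequalities over a compact set when the variation of the mapping grows polynomially. We give a short, self-contained proof under the same assumptions, with equal or smaller constants. The difficulty is that the maximizer in the gap depends on all the samples. For general norms, earlier proofs handle this with a second mirror descent sequence or with the smoothness of a conjugate function. We only condition the maximizer on the past. The resulting martingale has bounded expected quadratic variation by the definition of strong convexity, and the Cauchy--Schwarz inequality completes the argument. A single estimate covers all growth exponents, step sizes and averaging schemes of the original result, as well as its deterministic version.
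\end{abstract}

\section{Introduction}\label{sec:intro}

Convex minimization, saddle-point problems and many games can be posed as monotone variational inequalities (VIs). The extragradient method~\cite{korp} and its Bregman version, mirror-prox~\cite{nem04,jnt}, solve such problems with two evaluations of the mapping per iteration, while Popov's method~\cite{popov} needs only one. Chakraborty and Nedi\'c~\cite{cn} analyzed the Bregman version of Popov's method for mappings $F$ that satisfy, in an arbitrary norm,
\begin{equation}\label{growth}
\|F(x)-F(y)\|_*\le L_\nu\|x-y\|^\nu+M_\nu\qquad\text{for all }x,y\in X.
\end{equation}
Their main result concerns stochastic monotone VIs over a compact set. For the step sizes $\gamma_t=c/(t+1)^a$, with $c>0$ and $0<a<1$, it bounds the dual gap $G$ at the average $\bar y_T$ of the iterates with weights $1/\gamma_t$:
\begin{equation}\label{target}
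\EXP{G(\bar y_T)}\le\frac{2\cdot4^a(1+a)D}{c\,T^{1-a}}+\frac{2(1+a)c\widehat D}{T^a},\qquad T\ge1.
\end{equation}
Here $D$ bounds the Bregman divergence on $X$, and $\widehat D$ is given in~\eqref{Dhat}. The choice $a=1/2$ yields the rate $O(1/\sqrt T)$ without any knowledge of the problem. Companion bounds hold when the weights are the step sizes~\cite[Sect.~4]{cn}. Our aim is a simple proof of these results.

The analysis has a pathwise part and a probabilistic part. The first is already short in the literature on optimistic mirror descent. It rests on a one-step inequality of Chiang et al.~\cite{chiang} and Rakhlin and Sridharan~\cite{rs}, which goes back to~\cite{nem04}. Inverse step sizes were used as weights by Nedi\'c and Lee~\cite{nl}, and for mirror-prox in~\cite{yns}. We use these ideas and include the proofs.

The probabilistic part is needed because the supremum defining $G$ lies inside the expectation. The sampling errors are therefore paired with a point $z$ that depends on the entire run, and these products do not have zero mean. For a Euclidean norm, as in the recent work~\cite{crsn}, orthogonality of the errors is enough to control them. For a general norm we know of two approaches in the VI literature. The standard one~\cite{njls,jnt}, which is followed in~\cite{cn}, runs an auxiliary mirror descent method on the errors and analyzes it alongside the actual method. The other, used by Bach and Levy~\cite{bl}, passes to the Fenchel conjugate of the distance-generating function and applies its smoothness along the partial sums of the errors. A recent statement of the resulting estimate is~\cite[Lemma~3.7]{agd}.

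\begin{table}[t]
\centering\small
\begin{tabular}{lp{4.2cm}p{6.6cm}}
\toprule
Proof & Object introduced & What is needed about it\\
\midrule
\cite{njls,jnt,cn} & A second sequence of prox steps & Step sizes, optimality conditions, a descent inequality, and its weighted summation\\
\cite{bl} & A conjugate function & Duality of strong convexity and smoothness, a recursion, and a tuned scale\\
This paper & $z_t=\EXP{z\mid\cF_t}$ & The definition of strong convexity, summed over $t$\\
\bottomrule
\end{tabular}
\caption{Three ways of handling a sample-dependent point $z$ in a general norm.}\label{tab}
\end{table}

\medskip\noindent\textbf{Contributions and flow of the paper:}
We dispense with both constructions (see Table~\ref{tab}). Let $z_t$ be the conditional expectation of $z$ given the history up to time $t$. Each sampling error is correlated with just one increment of the martingale $\{z_t\}$, and a one-line identity bounds the expected sum of the squared increments by a constant. This step involves no prox mapping and no step size. In addition, we use~\eqref{growth} only to bound the oscillation of $F$ on $X$, and we treat all weights at once. This removes the four free parameters and the separate analyses for $\nu=0$, $\nu>0$ and the two averaging schemes in~\cite{cn}.

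The martingale argument is borrowed from other fields. It is an instance of Pisier's link between uniform convexity and martingale inequalities~\cite{pisier}, which was related to mirror descent in~\cite{sst}. Lattimore and Szepesv\'ari~\cite{ls} telescope Bregman divergences along posterior means in the same way to bound Bayesian regret. What we add is its use in place of the auxiliary sequence in the analysis of the dual gap, which we have not seen elsewhere.

Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:method} contains the method and two lemmas. The main theorem is proved in Section~\ref{sec:rates}. Section~\ref{sec:det}, on which the main theorem does not depend, treats the deterministic method.

\medskip\noindent\textbf{Notations:}
Throughout, $\|\cdot\|$ is any norm on $\R^n$, and $\|\cdot\|_*$ is its dual with respect to the usual inner product $\la\cdot,\cdot\ra$. The symbol $\sum_t$ stands for $\sum_{t=0}^T$, and $N=T+1$. All mappings are assumed to be measurable.

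\section{Problem Formulation and Assumptions}\label{sec:problem}

Given $X\subseteq\R^n$ and $F:X\to\R^n$, the problem VI$(X,F)$ asks for $x^*\in X$ with $\la F(x^*),x-x^*\ra\ge0$ for all $x\in X$. A point $x^*\in X$ is a Minty solution if $\la F(x),x-x^*\ra\ge0$ for all $x\in X$. In the stochastic problem, $F(x)=\mathsf E[\widehat F(x,\xi)]$ and only samples $\widehat F(x,\xi)$ are available. We number the assumptions as in~\cite{cn}.

\begin{assumption}\label{a:set}
$X$ is a nonempty closed convex set.
\end{assumption}

\begin{assumption}\label{a:growth}
Relation~\eqref{growth} holds with some $\nu\ge0$, $L_\nu>0$ and $M_\nu\ge0$.
\end{assumption}

We fix a continuously differentiable function $\psi:X\to\R$ that is strongly convex with modulus $\alpha>0$. In terms of its Bregman divergence, this means that
\begin{equation}\label{sc}
B_\psi(u,x):=\psi(u)-\psi(x)-\la\nabla\psi(x),u-x\ra\ge\frac\alpha2\|u-x\|^2\qquad\text{for all }u,x\in X.
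\end{equation}

\section{Stochastic Popov Mirror-Prox}\label{sec:method}

\subsection{The Algorithm}

Let $P_x(\zeta)=\argmin_{u\in X}\{\la\zeta,u\ra+B_\psi(u,x)\}$ be the prox mapping. From a possibly random point $x_0=y_0\in X$, and with deterministic step sizes $\gamma_t>0$, the method computes
\begin{equation}\label{method}
y_{t+1}=P_{x_t}(\gamma_tg_t),\qquad x_{t+1}=P_{x_t}(\gamma_tg_{t+1}),\qquad\text{where }g_t=\widehat F(y_t,\xi_t).
\end{equation}
For deterministic weights $\omega_t\ge0$, not all zero, it returns
\[
\bar y_T=\frac1W\sum_t\omega_ty_{t+1},\qquad W=\sum_t\omega_t.
\]
We write $b_t=F(y_t)-g_t$ for the sampling error. The $\sigma$-algebra generated by $x_0,\xi_0,\dots,\xi_t$ is denoted by $\cF_t$, with $\cF_{-1}$ generated by $x_0$ alone. Thus $b_t$ and $y_{t+1}$ are $\cF_t$-measurable.

\subsection{Preliminary Results}

The optimality condition for $p=P_x(\zeta)$ and the definition of $B_\psi$ give, for all $u\in X$,
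\begin{equation}\label{prox}
\la\zeta,p-u\ra\le\la\nabla\psi(p)-\nabla\psi(x),u-p\ra=B_\psi(u,x)-B_\psi(u,p)-B_\psi(p,x).
\end{equation}
Using this twice yields the one-step inequality of~\cite{nem04,chiang,rs}.

\begin{lemma}\label{l:step}
Under Assumption~\ref{a:set}, every realization of~\eqref{method} satisfies, for all $z\in X$ and $t\ge0$,
\[
\gamma_t\la g_{t+1},y_{t+1}-z\ra\le B_\psi(z,x_t)-B_\psi(z,x_{t+1})+\frac{\gamma_t^2}{2\alpha}\|g_{t+1}-g_t\|_*^2-B_\psi(y_{t+1},x_t).
\]
\end{lemma}

\begin{proof}
Add the inequalities
\begin{align*}
\gamma_t\la g_{t+1},x_{t+1}-z\ra&\le B_\psi(z,x_t)-B_\psi(z,x_{t+1})-B_\psi(x_{t+1},x_t),\\
\gamma_t\la g_t,y_{t+1}-x_{t+1}\ra&\le B_\psi(x_{t+1},x_t)-B_\psi(x_{t+1},y_{t+1})-B_\psi(y_{t+1},x_t),\\
\gamma_t\la g_{t+1}-g_t,y_{t+1}-x_{t+1}\ra&\le\frac{\gamma_t^2}{2\alpha}\|g_{t+1}-g_t\|_*^2+B_\psi(x_{t+1},y_{t+1}).
\end{align*}
The first two are~\eqref{prox}, and the third is Young's inequality combined with~\eqref{sc}.
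\end{proof}

The next lemma takes the place of the auxiliary sequence. It holds for any filtration and does not refer to the method.

\begin{lemma}\label{l:mart}
Let $X$ be compact and convex, with $B_\psi\le D$ on $X\times X$. For any random vector $z\in X$, the vectors $z_t=\EXP{z\mid\cF_t}$ satisfy $\sum_t\EXP{\|z_{t+1}-z_t\|^2}\le2D/\alpha$.
\end{lemma}

\begin{proof}
We have $z_t\in X$ because $X$ is closed and convex. For $s\ge t$, the linear term of $B_\psi(z_s,z_t)$ has zero mean given $\cF_t$, so $\EXP{B_\psi(z_s,z_t)}=\EXP{\psi(z_s)}-\EXP{\psi(z_t)}$. These differences telescope, and hence
\[
\frac\alpha2\sum_t\EXP{\|z_{t+1}-z_t\|^2}\le\sum_t\EXP{B_\psi(z_{t+1},z_t)}=\EXP{B_\psi(z_{T+1},z_0)}\le D.\qedhere
\]
\end{proof}

\section{Convergence Rates of the Algorithm}\label{sec:rates}

Accuracy is measured by the dual gap function $G(x)=\sup_{u\in X}\la F(u),x-u\ra$, under three further assumptions.

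\begin{assumption}\label{a:mono}
$\la F(x)-F(y),x-y\ra\ge0$ for all $x,y\in X$.
\end{assumption}

\begin{assumption}\label{a:bdd}
$X$ is bounded. We fix $D>0$ such that $B_\psi\le D$ on $X\times X$.
\end{assumption}

\begin{assumption}\label{a:noise}
$\EXP{b_t\mid\cF_{t-1}}=0$ and $\EXP{\|b_t\|_*^2\mid\cF_{t-1}}\le\sigma^2$ for all $t\ge0$.
\end{assumption}

The last one is the bias and variance condition of~\cite{cn}, required here only at the query points $y_t$. By~\eqref{sc}, the diameter of $X$ is at most $\sqrt{2D/\alpha}$. All that we need from Assumption~\ref{a:growth} is its consequence
\begin{equation}\label{osc}
\|F(x)-F(y)\|_*\le V:=L_\nu(2D/\alpha)^{\nu/2}+M_\nu\qquad\text{for all }x,y\in X.
\end{equation}
The bounds of~\cite{cn} are expressed through the constant
\begin{equation}\label{Dhat}
\widehat D=\frac1{2\alpha}\begin{cases}8L_\nu^2(2D/\alpha)^\nu+16M_\nu^2+17\sigma^2&\text{if }\nu>0,\\ 2(L_0+M_0)^2+9\sigma^2&\text{if }\nu=0.\end{cases}
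\end{equation}
In both cases $2V^2+9\sigma^2\le2\alpha\widehat D$.

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:set}--\ref{a:noise} hold and let $T\ge0$. Suppose that $\lambda_t=\omega_t/\gamma_t$ is nondecreasing for $0\le t\le T$, and put $S=\sum_t\omega_t\gamma_t$. Then
\begin{equation}\label{main}
W\,\EXP{G(\bar y_T)}\le D\lambda_T+\frac{(V+2\sigma)^2}{2\alpha}S+\sigma\Big(\frac{2D}\alpha\sum_t\omega_t^2\Big)^{1/2}\le2D\lambda_T+\widehat DS.
\end{equation}
\end{theorem}

\begin{proof}
Let $z$ maximize the affine function $u\mapsto\sum_t\omega_t\la F(y_{t+1}),y_{t+1}-u\ra$ over $X$. We take the maximizer of least Euclidean norm, so that $z$ is measurable. By monotonicity,
\begin{equation}\label{split}
W\,G(\bar y_T)\le\sum_t\omega_t\la g_{t+1},y_{t+1}-z\ra+\sum_t\omega_t\la b_{t+1},y_{t+1}-z\ra.
\end{equation}
Multiply Lemma~\ref{l:step} by $\lambda_t$ and sum. With $\lambda_{-1}=0$, the first sum in~\eqref{split} is at most
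\[
\sum_t(\lambda_t-\lambda_{t-1})B_\psi(z,x_t)+\sum_t\frac{\omega_t\gamma_t}{2\alpha}\|g_{t+1}-g_t\|_*^2.
\]
By~\eqref{osc} and Minkowski's inequality, $\EXP{\|g_{t+1}-g_t\|_*^2}\le(V+2\sigma)^2$. The expectation of the preceding expression is therefore at most $D\lambda_T+(V+2\sigma)^2S/(2\alpha)$.

For the second sum in~\eqref{split}, let $z_t=\EXP{z\mid\cF_t}$. Since $b_{t+1}$ is $\cF_{t+1}$-measurable, we may replace $z$ by $z_{t+1}$ under the expectation. Since $b_{t+1}$ has zero mean given $\cF_t$, we may also replace $y_{t+1}$ by $z_t$, both being $\cF_t$-measurable. The Cauchy--Schwarz inequality and Lemma~\ref{l:mart} now give
\[
\sum_t\omega_t\EXP{\la b_{t+1},y_{t+1}-z\ra}=\sum_t\EXP{\la\omega_tb_{t+1},z_t-z_{t+1}\ra}\le\Big(\sigma^2\sum_t\omega_t^2\Big)^{1/2}\Big(\frac{2D}\alpha\Big)^{1/2}.
\]
This proves the first inequality in~\eqref{main}.

As $\sum_t\omega_t^2\le\lambda_TS$, the square-root term is at most $D\lambda_T+\sigma^2S/(2\alpha)$. The second inequality then follows from $(V+2\sigma)^2+\sigma^2\le2V^2+9\sigma^2\le2\alpha\widehat D$.
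\end{proof}

The rates of~\cite[Sect.~4]{cn} are obtained by substituting particular step sizes and weights.

\subsection{Averaging with the step sizes as weights}

Comparison with $1+\int_1^Nu^{-p}\,du$ shows that
\begin{equation}\label{sums}
\sum_{k=1}^Nk^{-p}\le H_N(p):=\begin{cases}N^{1-p}/(1-p)&\text{if }0<p<1,\\ 1+\ln N&\text{if }p=1,\\ p/(p-1)&\text{if }p>1.\end{cases}
\end{equation}

\begin{corollary}\label{c:step}
Let Assumptions~\ref{a:set}--\ref{a:noise} hold, and let $c>0$, $0<a<1$ and $T\ge0$.
\begin{enumerate}
\item[(i)] If $\omega_t=\gamma_t=c/\sqrt N$, then $\EXP{G(\bar y_T)}\le\dfrac{2D+c^2\widehat D}{c\sqrt N}$.
\item[(ii)] If $\gamma_t=c/\sqrt{t+1}$, with $\omega_t=\gamma_t$ for $t\ge\lceil T/2\rceil$ and $\omega_t=0$ otherwise, then $\EXP{G(\bar y_T)}\le\dfrac{4D+2c^2\widehat D}{c\sqrt N}$.
\item[(iii)] If $\omega_t=\gamma_t=c/(t+1)^a$, then $\EXP{G(\bar y_T)}\le\dfrac{2D+c^2\widehat DH_N(2a)}{cN^{1-a}}$.
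\end{enumerate}
\end{corollary}

\begin{proof}
In each case Theorem~\ref{t:main} applies with $\lambda_T=1$. In (i), $W=c\sqrt N$ and $S=c^2$. In (ii), the window has $m=\lfloor T/2\rfloor+1\ge N/2$ indices, on which $c^2/N\le\gamma_t^2\le c^2/m$. Hence $W\ge c\sqrt N/2$ and $S\le c^2$. In (iii), $W\ge cN^{1-a}$ and $S\le c^2H_N(2a)$.
\end{proof}

Parts (i) and (iii) coincide with the bounds in~\cite[Sect.~4.1]{cn}, and part (ii) has a smaller coefficient of $\widehat D$.

\subsection{Averaging with the inverse step sizes as weights}

\begin{corollary}\label{c:inv}
Let Assumptions~\ref{a:set}--\ref{a:noise} hold. If $\gamma_t=c/(t+1)^a$ with $c>0$ and $0<a<1$, and $\omega_t=1/\gamma_t$, then for all $T\ge0$,
\[
\EXP{G(\bar y_T)}\le\frac{2(1+a)D}{c\,(T+1)^{1-a}}+\frac{(1+a)c\widehat D}{(T+1)^a}.
\]
In particular, \eqref{target} holds.
\end{corollary}

\begin{proof}
The sequence $\lambda_t=(t+1)^{2a}/c^2$ is increasing, $S=N$, and
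\[
W\ge\frac1c\int_0^Nu^a\,du=\frac{N^{1+a}}{c(1+a)}.
\]
Substitute these in Theorem~\ref{t:main}.
\end{proof}

\begin{remark}
For $a=1/2$ the bound equals $(3D/c+\frac32c\widehat D)/\sqrt{T+1}$, which is less than half of the right-hand side of~\eqref{target}.
\end{remark}

\section{Deterministic Popov Mirror-Prox}\label{sec:det}

We now take $g_t=F(y_t)$ in~\eqref{method}, with a fixed starting point $x_0=y_0$.

\subsection{The dual gap for $\nu\in[0,\infty)$}

For $\sigma=0$, the first inequality in~\eqref{main} reads $W\,G(\bar y_T)\le D\lambda_T+V^2S/(2\alpha)$. Corollaries~\ref{c:step} and~\ref{c:inv} therefore hold with $D$ in place of $2D$ and $V^2/(2\alpha)$ in place of $\widehat D$. This implies the bounds of~\cite[Sect.~5.1]{cn}. Indeed, the constant used there equals $V^2/(2\alpha)$ when $\nu=0$, and equals $(3L_\nu^2(2D/\alpha)^\nu+6M_\nu^2)/\alpha\ge V^2/(2\alpha)$ when $\nu>0$.

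\subsection{Rates for $M_\nu=0$ and $\nu\in(0,1]$}

For completeness, we derive from Lemma~\ref{l:step} the rates for H\"older continuous mappings, including those for the residual $R_\gamma(x)=(x-P_x(\gamma F(x)))/\gamma$ of Dang and Lan~\cite{dl}. This part needs no new idea and is a condensed form of the argument in~\cite[Sect.~5.2]{cn}.

Fix $r\in[0,1)$ and $w>1$, and put $\theta=r(1-1/w)$ and $A=4+r(w-1)$. When $\nu<1$, define
\[
\delta_t=\frac{1-\nu}2\left(\frac{\gamma_t^2L_\nu^2\nu^\nu}{\alpha^{1+\nu}}\right)^{\frac1{1-\nu}}\left[A^{\frac1{1-\nu}}+\left(\frac4{(1-r)^\nu}\right)^{\frac1{1-\nu}}\right].
\]
When $\nu=1$, set $\delta_t=0$ and require $\gamma_t\le(\alpha/L_1)\min\{A^{-1/2},\frac12\sqrt{1-r}\}$.

\begin{theorem}\label{t:det}
Let Assumptions~\ref{a:set} and~\ref{a:growth} hold with $M_\nu=0$ and $\nu\in(0,1]$. Let the step sizes be nonincreasing and, if $\nu=1$, satisfy the restriction above.
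\begin{enumerate}
\item[(i)] Let Assumptions~\ref{a:mono} and~\ref{a:bdd} hold, let $r=0$, and take the weights $\omega_t=\gamma_t$ or the weights $\omega_t=1/\gamma_t$. Then, with $\lambda_t=\omega_t/\gamma_t$,
\[
W\,G(\bar y_T)\le D\lambda_T+\sum_t\lambda_t\delta_t.
\]
\item[(ii)] If $x^*$ is a Minty solution and $r>0$, then
\[
\min_{0\le t\le T}\|R_{\gamma_t}(x_t)\|^2\le\frac{2\big(B_\psi(x^*,x_0)+\sum_t\delta_t\big)}{\alpha\theta\sum_t\gamma_t^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\kappa_t=\gamma_tL_\nu/\alpha$, $e_{-1}=0$, and
\[
e_t=\frac{\gamma_t}\alpha\|g_{t+1}-g_t\|_*,\qquad q_t=\|y_{t+1}-x_t\|,\qquad\rho_t=\gamma_t\|R_{\gamma_t}(x_t)\|.
\]
Writing~\eqref{prox} for $P_x(\zeta)$ and for $P_x(\eta)$, each with the other as $u$, and adding, we get $\|P_x(\zeta)-P_x(\eta)\|\le\|\zeta-\eta\|_*/\alpha$. Hence $\|x_t-y_t\|\le e_{t-1}$, and the triangle inequality yields
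\[
e_t\le\kappa_t(q_t^\nu+e_{t-1}^\nu),\qquad\rho_t\le q_t+\kappa_te_{t-1}^\nu.
\]
By Young's inequality, $2e_t^2\le4\kappa_t^2(q_t^{2\nu}+e_{t-1}^{2\nu})$ and $\theta\rho_t^2\le rq_t^2+r(w-1)\kappa_t^2e_{t-1}^{2\nu}$. Therefore
\[
e_t^2-q_t^2+\theta\rho_t^2\le\big[A\kappa_t^2e_{t-1}^{2\nu}-e_t^2\big]+\big[4\kappa_t^2q_t^{2\nu}-(1-r)q_t^2\big].
\]
Multiply by $\lambda_t$ and sum, taking $\lambda_t=1$ in (ii). In all cases $\lambda_t\kappa_t^2$ is nonincreasing, so replacing $e_{t-1}$ by $e_t$ can only increase the sum on the right. After this replacement the two brackets add up to at most $2\delta_t/\alpha$. For $\nu=1$ this is the step size restriction. For $\nu<1$ it is the weighted arithmetic--geometric mean inequality
\[
Ku^\nu-su\le(1-\nu)(K\nu^\nu/s^\nu)^{1/(1-\nu)}\qquad(K,u\ge0,\ s>0).
\]
The last two terms in Lemma~\ref{l:step} add up to at most $\frac\alpha2(e_t^2-q_t^2)$. Thus, for all $z\in X$,
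\[
\sum_t\lambda_t\Big(\gamma_t\la F(y_{t+1}),y_{t+1}-z\ra+\frac{\alpha\theta}2\rho_t^2\Big)\le\sum_t(\lambda_t-\lambda_{t-1})B_\psi(z,x_t)+\sum_t\lambda_t\delta_t,
\]
where $\lambda_{-1}=0$. For (i), use monotonicity and $B_\psi\le D$, and take the supremum over $z$. For (ii), take $z=x^*$ and drop the inner products, which are nonnegative.
\end{proof}

Explicit rates follow by inserting the step sizes and using~\eqref{sums}. For $\nu<1$, the step size $cN^{-(1-\nu)/2}$ gives $O(N^{-(1+\nu)/2})$ in (i) and $O(N^{-\nu})$ in (ii). The step sizes $c(t+1)^{-(1-\nu)/2}$ with weights $1/\gamma_t$ give the same rate in (i). For $\nu=1$, a constant step size gives $O(1/N)$ in both parts.

\begin{remark}
The constants and the step size restriction in~\cite[Sect.~5.2]{cn} are those above with $A$ replaced by $2^\nu(4+r(w-1)\alpha)$. Part (i) is thus at least as strong for every $\alpha$. So is part (ii) when $\alpha\ge1$, and dividing $\psi$ and all $\gamma_t$ by $\alpha$ reduces to $\alpha=1$ without changing the iterates. The extra factor $\alpha$ in~\cite{cn} appears to come from using $1/\alpha$ instead of $1/\alpha^2$ as the squared Lipschitz constant of $P_x$. For $\alpha<1$ we claim the residual bound only in the form proved here. This point does not affect any bound on the dual gap.
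\end{remark}

\section{Conclusion}

The parameter-free $O(1/\sqrt T)$ rate of the stochastic Popov mirror-prox method follows from two short facts. One is the one-step inequality of the method. The other is that the conditional expectations of any random point of $X$ have expected quadratic variation at most $2D/\alpha$. The second fact does not involve the method, so it can also replace the auxiliary sequence in other bounds on the expected gap with deterministic weights over a compact set.

\end{document}
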